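# Ordinal Patterns and General Sets: The Exact Range of the Central Limit Theorem for Linear Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative frequencies of ordinal patterns are asymptotically normal when the increments of a time series form a linear process. Betken, Micali and Schmidt-Hieber, who proved this, asked which other events can be counted in the same way. Under their short-memory hypotheses we give a necessary and sufficient condition, in terms of Fourier decay. It holds for every measurable event that is invariant under changes of location and scale. When it fails, the $\sqrt n$ rate is lost for a generic process. Under long memory we show that every Borel set is allowed, with two moments and no differentiability of the innovation density.

## 1 Introduction

An ordinal pattern records how $r+1$ successive observations $\xi_{t-r},\dots,\xi_t$ are ranked. It depends only on the vector $\mathbf X_t=(X_{t-r+1},\dots,X_t)^\top$ of increments $X_t=\xi_t-\xi_{t-1}$, and it occurs when $\mathbf X_t$ falls into a certain polyhedral cone. Pattern counts became a tool of time series analysis with Bandt and Pompe (2002). Their asymptotics were studied by Sinn and Keller (2011), Schnurr and Dehling (2017) and Betken et al. (2021).

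Betken, Micali and Schmidt-Hieber (2025), henceforth BMS, treat increments that form a linear process. Their main theorems concern the frequency of visits to an orthant and, after a linear map, to the cone of a pattern. Under short-range dependence their result for patterns needs only summable coefficients and innovations with finite variance and a bounded continuous density. They leave open the behaviour of
$$\hat p_n(A)=\frac1n\sum_{t=1}^n\mathbf 1(\mathbf X_t\in A)$$
for other sets $A$.

The aim of this paper is to settle that question. Under short-range dependence we determine exactly the Borel sets for which the functional central limit theorem holds throughout this class of processes. A bounded set qualifies if and only if the Fourier transform of its indicator is $O(1/|\omega|)$. For unbounded sets the condition is local, may deteriorate quadratically at infinity, and is imposed modulo telescoping terms. Every Borel cone satisfies it, however irregular its boundary. Scale invariance alone therefore accounts for the asymptotic normality of ordinal pattern frequencies. Under long-range dependence no condition on the set is needed.

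Section 2 states the results, specializes them to ordinal patterns and their relatives, and compares them with earlier work. Section 3 gives the consequence for change-point detection, and Section 4 lists open points. The longer proofs are in the appendix.

### 1.1 Notation

We write $|x|$ for the Euclidean norm, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\hat\mu(\omega)=\int e^{i\omega\cdot y}\mu(dy)$ for the Fourier transform of a measure or function. The arrow $\Rightarrow$ denotes weak convergence in $D[0,1]$. Standard Brownian motion is $B$, and standard fractional Brownian motion with Hurst index $H$ is $B_H$. Positive constants $c,C$ may change from line to line.

## 2 Main theoretical results

Let $X_t=\sum_{j\ge0}a_jZ_{t-j}$ with $\sum a_j^2<\infty$, and put $a_j=0$ for $j<0$. Then
$$\mathbf X_t=\sum_{j\ge0}v_jZ_{t-j},\qquad v_j=(a_{j-r+1},\dots,a_j)^\top .$$

**Assumption 1.** The $Z_j$ are i.i.d. and centered with variance $\sigma_Z^2<\infty$. Their characteristic function $\phi$ satisfies $\int|\phi|^p<\infty$ for some positive integer $p$.

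By Plancherel's theorem, every bounded density satisfies the last condition with $p=2$. For a bounded Borel function $g:\mathbb R^r\to\mathbb R$ put
$$S_n(g)=\sum_{t=1}^n\big(g(\mathbf X_t)-\mathbb Eg(\mathbf X_0)\big).$$
Relative frequencies correspond to $g=\mathbf 1_A$.

### 2.1 Central limit theorems for general sets

For a Schwartz function $w$ on $\mathbb R^r$, the short-time Fourier transform of $g$ is
$$V_wg(x,\omega)=\int g(x+y)\,w(y)\,e^{-i\omega\cdot y}\,dy .$$

**Definition 1.** A bounded Borel function $g$ is *admissible* if, for some Schwartz function $w\ne0$,
$$|V_wg(x,\omega)|\le C\,\frac{\langle x\rangle^2}{\langle\omega\rangle}\qquad\text{for all }x,\omega\in\mathbb R^r. \tag{1}$$
A *coboundary* is a function $h(x_1,\dots,x_{r-1})-h(x_2,\dots,x_r)$ with $h$ bounded and Borel. For $r=1$ the only coboundary is zero.

If (1) holds for one window, then it holds for all of them, by (D2) in Appendix D. A coboundary contributes at most $2\sup|h|$ to $S_n$.

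To say what a generic process is, let $\mathcal B$ be the Banach space of continuous $u:\mathbb R\to\mathbb C$ with
$$\|u\|:=\sup|u|+\int\langle z\rangle^2|u(z)|\,dz<\infty,\qquad\int z\,u(z)\,dz=0 .$$
Let $\mathcal P\subset\ell^1\times\mathcal B$ consist of the pairs $(a,f)$ in which $a_0=1$ and $f$ is a probability density. This is a complete metric space. Each pair defines a linear process, with innovation density $f$, that satisfies the hypotheses of Theorems 1 and 3 of BMS.

**Theorem 1 (Short-Range Dependence).** *For a bounded Borel function $g:\mathbb R^r\to\mathbb R$ the following are equivalent.*

*(a) $g$ is the sum of an admissible function and a coboundary.*

*(b) For every linear process with $\sum|a_j|<\infty$ that satisfies Assumption 1, the limit $\sigma^2=\lim n^{-1}\operatorname{Var}S_n(g)$ exists and is finite, and*
$$n^{-1/2}S_{\lfloor n\tau\rfloor}(g)\Rightarrow\sigma B(\tau). \tag{2}$$

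*(c) For every $(a,f)\in\mathcal P$, the sequence $n^{-1/2}S_n(g)$ is bounded in probability.*

*If $g$ itself is admissible, then in (b)*
$$\sigma^2=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(g(\mathbf X_0),g(\mathbf X_k)\big),\quad\text{with absolute convergence.} \tag{3}$$
*If (a) fails, then for all $(a,f)$ in a dense $G_\delta$ subset of $\mathcal P$,*
$$\limsup_{n\to\infty}\mathbb P\big(|S_n(g)|>K\sqrt n\big)=1\qquad\text{for every }K. \tag{4}$$

The implication (a)$\Rightarrow$(b) is proved in Appendix A, and (b)$\Rightarrow$(c) is immediate. Statement (4), which gives (c)$\Rightarrow$(a), is proved in Appendix C.

The coboundary in (a) can be computed. Let $Y_1,\dots,Y_r$ be i.i.d. with a Schwartz density $\gamma$. For $0\le k\le r$ put $g_k(x_1,\dots,x_{r-k})=\mathbb Eg(Y_1,\dots,Y_k,x_1,\dots,x_{r-k})$, and define
$$g^\sharp(x)=\sum_{k=0}^{r-1}\big(g_k(x_1,\dots,x_{r-k})-g_{k+1}(x_2,\dots,x_{r-k})\big).$$

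**Lemma 1.** *The function $g-g^\sharp$ is a constant plus a coboundary, and $\int g^\sharp(x)\gamma(x_1)\,dx_1=0$. Condition (a) holds if and only if $g^\sharp$ is admissible.*

*Proof.* Each summand integrates to zero against $\gamma(x_1)$. Regrouping the sum gives
$$g^\sharp(x)=g(x)-g_r+H(x_1,\dots,x_{r-1})-H(x_2,\dots,x_r),\qquad H=\sum_{k=1}^{r-1}g_k .$$
Constants are admissible, so admissibility of $g^\sharp$ implies (a).

Conversely, if $g$ is the coboundary of $h$, then $g_r=0$ and $H$ telescopes to a constant minus $h$. Hence $g^\sharp=0$. If $g$ is admissible, use the window $\gamma^{\otimes r}$ in (1) and set $x_s=\omega_s=0$ for $s\le k$. This shows that $g_k$ is admissible. Adding dummy variables preserves (1), because $\hat\gamma$ decays rapidly. So $g^\sharp$ is admissible. ∎

**Corollary 1.** *For a bounded Borel set $A$, conditions (a)–(c) hold for $\mathbf 1_A$ if and only if $\hat{\mathbf 1}_A(\omega)=O(1/|\omega|)$. For $r=1$ this means that $A$ is, up to a null set, a finite union of intervals.*

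*Proof.* Take $\gamma$ vanishing on a large interval around zero, so that $\mathbf 1_A^\sharp=\mathbf 1_A$. A window equal to one on $A$ turns (1) into the stated bound. The converse follows by convolving $\hat{\mathbf 1}_A$ with the Fourier transform of the window.

For $r=1$, the bound and Plancherel's theorem give
$$\|\mathbf 1_{A+h}-\mathbf 1_A\|_1=\|\mathbf 1_{A+h}-\mathbf 1_A\|_2^2\le C|h|.$$
Thus $\mathbf 1_A$ agrees almost everywhere with a function of bounded variation. Finite unions of intervals clearly satisfy the bound. ∎

The probabilistic part of the sufficiency proof applies to arbitrary multivariate linear processes.

**Proposition 1.** *Let $\mathbf X_t=\sum_{j\ge0}A_jZ_{t-j}$, where the matrices satisfy $\sum\|A_j\|<\infty$ and the $Z_j$ are i.i.d. centered vectors with finite second moment. Let $g$ be bounded and Borel, and put $G_j(y)=\mathbb Eg(y+\sum_{i<j}A_iZ_{-i})$. If for some $J$*
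$$|G_J(y+h)-G_J(y)|\le C\langle y\rangle^2|h|\qquad\text{for all }y,h, \tag{5}$$
*then (2) and (3) hold.*

This contains Theorem 1 of BMS and extends it from orthants to all convex Borel sets. Indeed, their hypothesis is that some partial sum $\sum_{i<J}A_iZ_{-i}$ has independent components with bounded densities, in suitable linear coordinates. A convex set meets each coordinate line in an interval. Shifting one coordinate at a time shows that $G_J$ is Lipschitz.

The failure in (4) cannot occur for regularly varying coefficients.

**Proposition 2.** *Let Assumption 1 hold, and let $(a_j)$ be summable and regularly varying. Then (2) and (3) hold for every bounded Borel function $g$.*

The same mechanism answers the question of BMS under long memory.

**Theorem 2 (Long-Range Dependence).** *Let Assumption 1 hold, and let $a_j\sim j^{d-1}$ with $d\in(0,1/2)$. For every bounded Borel function $g$, the derivative*
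$$c_g=\frac{\partial}{\partial s}\,\mathbb Eg\big(\mathbf X_0+s(1,\dots,1)^\top\big)\Big|_{s=0}$$
*exists, and*
$$\Big\|\max_{k\le n}\Big|S_k(g)-c_g\sum_{t=1}^kX_t\Big|\,\Big\|_2=o(n^{1/2+d}). \tag{6}$$
*Consequently, with $C_d=\Gamma(d)^2/(\Gamma(2d+2)\cos\pi d)$,*
$$n^{-1/2-d}S_{\lfloor n\tau\rfloor}(g)\Rightarrow c_g\,\sigma_Z\sqrt{C_d}\;B_{d+1/2}(\tau). \tag{7}$$

The proof is in Appendix B.

### 2.2 Ordinal patterns and other scale-free features

Call a bounded Borel function $F$ on $\mathbb R^{r+1}$ a *scale-free feature* if
$$F(c\xi_0+b,\dots,c\xi_r+b)=F(\xi_0,\dots,\xi_r)\qquad\text{for all }c>0,\ b\in\mathbb R .$$
Indicators of ordinal patterns are examples. So is the indicator that a ratio of two increments lies in a given Borel set. A scale-free feature can be written as $F(\xi_{t-r},\dots,\xi_t)=g(\mathbf X_t)$, where $g(cy)=g(y)$ for all $c>0$.

**Lemma 2.** *A bounded Borel function with $g(cy)=g(y)$ for all $c>0$ is admissible.*

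*Proof.* For $r=1$ the function is constant on each half-line, and one integration by parts suffices. Let $r\ge2$, and let $w$ be smooth and supported in the unit ball. In polar coordinates,
$$|V_wg(x,\omega)|\le\sup|g|\int_{S^{r-1}}\Big|\int_0^\infty w(s\vartheta-x)s^{r-1}e^{-is\,\omega\cdot\vartheta}ds\Big|\,d\vartheta .$$
The amplitude $w(s\vartheta-x)s^{r-1}$ vanishes at $s=0$ and is supported in an interval of length two. Two integrations by parts bound the inner integral by $C\langle x\rangle^{r-1}\langle\omega\cdot\vartheta\rangle^{-2}$.

The inner integral is zero outside a spherical cap of radius $C/\langle x\rangle$. The part of this cap where $|\omega\cdot\vartheta|\le t$ has measure at most $C\langle x\rangle^{2-r}t/|\omega|$. Summing over $t=1,2,4,\dots$ gives $|V_wg(x,\omega)|\le C\langle x\rangle/|\omega|$. Since $V_wg$ is also bounded, (1) follows. ∎

**Theorem 3.** *Let the increments of $(\xi_t)$ form a linear process satisfying Assumption 1, and let $F$ be any scale-free feature. The centered partial sums of $F(\xi_{t-r},\dots,\xi_t)$ satisfy (2) and (3) if $\sum|a_j|<\infty$. They satisfy (7) if $a_j\sim j^{d-1}$ with $d\in(0,1/2)$.*

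*Proof.* Combine Lemma 2 with Theorems 1 and 2. ∎

For a single ordinal pattern this contains Theorems 3 and 4 of BMS. In the second of these, it removes the fourth moment and the bounded derivative of the density, and it makes the convergence functional. We close with two examples.

**Example 1** (Piecewise convex sets). Suppose that every line parallel to a coordinate axis meets the Borel set $A$ in at most $K$ intervals. Integration by parts along such lines gives $|\omega_s||V_w\mathbf 1_A(x,\omega)|\le C$ for each $s$. So $\mathbf 1_A$ is admissible. This covers the features $\mathbf 1(W\mathbf X_t\le\mathbf v)$ proposed in BMS, and their finite Boolean combinations.

**Example 2** (The weight at infinity). Let $r=1$, let $N_n$ be positive integers, and put
$$A=\bigcup_{n\ge1}\{x\in[n,n+1):\sin(2\pi N_nx)>0\}.$$
If $N_n=O(n^2)$, integration by parts gives (1). On the other hand, take a window supported in $(0,1)$ with integral one. Then $|V_w\mathbf 1_A(n,2\pi N_n)|$ tends to $1/\pi$ as $N_n\to\infty$. Hence (b) holds if and only if $N_n=O(n^2)$.

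### 2.3 Some related works

Ho and Hsing (1997), Wu (2002) and Furmańczyk (2007) prove central limit theorems for general functionals of linear processes. Their hypotheses include regularity of the smoothed functions $G_j$. Furmańczyk, whose argument BMS adapt, asks for a uniform Lipschitz bound. The integrability condition in Assumption 1 is the one Wu (2002) uses for orthants, together with a stronger decay condition on the coefficients. These results give sufficient conditions that involve the function and the process together. We know of no earlier description of the functions that work for the whole class.

Rough functions have been treated under stronger smoothness of the innovations. Xiong, Xu and Yu (2025) allow $g\in L^1\cap L^2$ for $r=1$, with regularly varying coefficients and polynomial decay of $\phi$. Scheffel, Oesting and Stupfler (2026) obtain long-memory reduction principles for Borel sets over sliding windows, with a continuously differentiable innovation density. Both papers also cover infinite variance, which we do not. For ARMA processes with absolutely continuous innovations, all Borel sets are covered by the mixing theorem of Mokkadem (1988).

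Several of our tools are borrowed. The martingale projections and the Taylor expansion behind Theorem 2 follow Hannan (1979) and Ho and Hsing (1997). Condition (1) is membership in a weighted modulation space; see Gröchenig (2001). Category arguments against the central limit theorem appear in Volný (1990), and Cai, Lu and Zhang (2026) use one over coefficient sequences for another purpose. In Appendix C we recover a vector up to translation from its maximal correlations with a few templates. This is the idea of max filtering (Cahill, Iverson, Mixon and Packer, 2022).

## 3 Application to change-point detection

BMS detect changes through a CUSUM statistic of the turning rate, the frequency of local extrema. Theorem 3 gives the null distribution of the CUSUM statistic for any scale-free feature. Write $F_t=F(\xi_{t-r},\dots,\xi_t)$ and
$$\mathcal C_n=\max_{k\le n}\Big|\sum_{t=1}^kF_t-\frac kn\sum_{t=1}^nF_t\Big| .$$

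**Corollary 2.** *In the short-range case of Theorem 3, $n^{-1/2}\mathcal C_n$ converges in distribution to $\sigma\sup_\tau|B(\tau)-\tau B(1)|$. In the long-range case, $n^{-1/2-d}\mathcal C_n$ converges in distribution to*
$$|c_g|\,\sigma_Z\sqrt{C_d}\,\sup_\tau|B_{d+1/2}(\tau)-\tau B_{d+1/2}(1)|.$$

*Proof.* Centering $F_t$ does not change $\mathcal C_n$. Apply the continuous mapping theorem. ∎

For instance, a feature learned on independent training data from standardized windows can be used without any control of its decision boundary.

## 4 Discussion and outlook

Theorems 1 and 2 answer the question of BMS for windows of a scalar linear process, which is the setting of ordinal patterns. For general multivariate processes we have only the sufficient condition (5), under short-range dependence. When $c_g=0$ the limit in (7) is degenerate, and we do not identify the next term. It would also be interesting to know which limit laws can occur, under other normalizations, when (a) fails.

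## Appendix

**Notation.** We assume $|g|\le1$. Let $\mathcal F_t=\sigma(Z_s:s\le t)$ and $P_t=\mathbb E[\,\cdot\mid\mathcal F_t]-\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. For a square-integrable sequence $Y_t=H(Z_t,Z_{t-1},\dots)$ put
$$\Theta(Y)=\sum_{j\ge0}\|P_0Y_j\|_2,\qquad\|Y\|_*=\sup_n n^{-1/2}\Big\|\max_{k\le n}\Big|\sum_{t=1}^k(Y_t-\mathbb EY_t)\Big|\,\Big\|_2 .$$
Doob's inequality gives $\|Y\|_*\le2\Theta(Y)$. Moreover, $\|P_0Y_j\|_2$ is at most the $L^2$ norm of the change in $Y_j$ when $Z_0$ is resampled.

With $G_j$ as in Proposition 1 and $\mathbf R_j=\sum_{k\ge1}A_{j+k}Z_{-k}$, we have
$$P_0g(\mathbf X_j)=G_j(\mathbf R_j+A_jZ_0)-\int G_j(\mathbf R_j+A_jz)\,\mathbb P(Z_0\in dz). \tag{8}$$
For windows of a scalar process, $A_j=v_j$.

## A Proofs for short-range dependence

With only two moments, (5) and (8) do not give a bound on $\Theta$. We handle large values of the process by a maximal inequality for terms that are triggered by one rare innovation.

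**Lemma 3.** *Let $Y_t=H(Z_t,Z_{t-1},\dots)$ with $|H|\le1$. Suppose that changing $Z_{t-j}$ from $z$ to $z'$ changes $Y_t$ by at most $\beta_j(|z|+|z'|)$, where $\beta=\sum\beta_j<\infty$. Suppose also that, for some lag $i$ and Borel set $E$, we have $Y_t=0$ unless $Z_{t-i}\in E$. Then, with $q=\mathbb P(Z_0\in E)$,*
$$\|Y\|_*\le C(\sqrt q+\beta q),$$
*where $C$ depends only on $\mathbb E|Z_0|^2$.*

*Proof.* Assume $q>0$, and put $\beta_j=0$ for $j<0$. Let $\bar Y_t$ be $Y_t$ with $Z_{t-i}$ integrated out. It satisfies the increment bound with $q\beta_j$ in place of $\beta_j$. Hence $\Theta(\bar Y)\le C\beta q$.

It remains to treat $W_s=Y_{s+i}-\bar Y_{s+i}$. With $u_s=\mathbf 1(Z_s\in E)+q$, the following hold:

- $|W_s|\le u_s$, and $W_s$ integrates to zero in $Z_s$.
- For $s'\neq s$, setting $Z_{s'}$ to zero changes $W_s$ by at most $u_s\beta_{s+i-s'}|Z_{s'}|$.
- $\mathbb Eu_s^l\le Cq$ for $1\le l\le4$, and $\mathbb Eu_s|Z_s|\le C\sqrt q$.

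Put $v=q+\beta q^{3/2}$. We claim that
$$\mathbb E\Big(\sum_{s=1}^kW_s\Big)^4\le C(kv+k^2v^2). \tag{9}$$
Expand the fourth power. The terms in which no index occurs exactly once contribute at most $C(kq+k^2q^2)$. If an index $s'$ occurs once, we may subtract from the product of the other factors its value at $Z_{s'}=0$. The terms with multiplicities $(3,1)$ then contribute at most $Ck\beta q^{3/2}$. Those with multiplicities $(2,1,1)$ contribute at most $Ck^2\beta q^{5/2}$.

Now let $s_1,\dots,s_4$ be distinct, and let $O_c$ be the operator that sets $Z_{s_c}$ to zero. Write $W_{s_b}$ as the sum, over $\mathcal A\subset\{1,\dots,4\}\setminus\{b\}$, of
$$W_b^{\mathcal A}=\prod_{c\in\mathcal A}(1-O_c)\prod_{c\notin\mathcal A\cup\{b\}}O_c\;W_{s_b}.$$
Each $W_b^{\mathcal A}$ integrates to zero in $Z_{s_b}$. It is bounded by $8u_{s_b}$, and also by $4u_{s_b}\beta_{s_b+i-s_c}|Z_{s_c}|$ for each $c\in\mathcal A$.

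The expectation of $\prod_bW_b^{\mathcal A_b}$ vanishes unless every $c$ belongs to $\mathcal A_{b(c)}$ for some $b(c)\ne c$. The map $c\mapsto b(c)$ is not constant, so at least three pairs $\{c,c'\}$ have $b(c)\ne b(c')$. The map interchanges at most two pairs. We can therefore choose $c,c'$ such that $b(c)\neq b(c')$ and the edges $\{c,b(c)\}$ and $\{c',b(c')\}$ differ. The expectation is then at most
$$C\,\beta_{s_{b(c)}+i-s_c}\,\beta_{s_{b(c')}+i-s_{c'}}\,q^3$$
in absolute value. Two distinct edges on four vertices form a forest with two components. Summation over the indices thus gives $Ck^2\beta^2q^3$, which proves (9).

Let $\ell=\lceil1/v\rceil$. For $k\ge\ell$ the bound in (9) is at most $Ck^2v^2$. By dyadic chaining, the maximum of the partial sums over multiples of $\ell$ up to $n$ has $L^4$ norm at most
$$C\sum_{m\ge0:\,2^m\ell\le n}\Big(\frac n{2^m\ell}\Big)^{1/4}(2^m\ell v)^{1/2}\le C\sqrt{nv}.$$
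Inside a block $I$ of length at most $\ell$, the partial sums move by at most $\sum_{s\in I}u_s$. Since $\ell q\le2$, the second moment of this sum is at most $C|I|q$. Adding over the blocks gives $Cnq$. Hence $\|W\|_*\le C\sqrt v\le C(\sqrt q+\beta q)$. ∎

*Proof of Proposition 1.* Put $\alpha_j=\|A_j\|$.

*Covariances.* Averaging (5) shows that it holds for all $G_j$ with $j\ge J$, with one constant. By (8), for such $j$,
$$|P_0g(\mathbf X_j)|\le C\langle Z_0\rangle\big(\alpha_j+\min(1,\alpha_j|\mathbf R_j|^2)\big).$$
The variable $U=\sum_j\min(1,\alpha_j|\mathbf R_j|^2)$ has finite mean and is independent of $Z_0$. The map $y\mapsto\min(1,\alpha|y|^2)$ is $2\sqrt\alpha$-Lipschitz. The Efron–Stein and Young inequalities, applied to partial sums of $U$, therefore give
$$\operatorname{Var}U\le C\sum_{k\ge1}\Big(\sum_j\sqrt{\alpha_j}\,\alpha_{j+k}\Big)^2\le C\Big(\sum_j\alpha_j\Big)^3 .$$
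Thus $\sum_j|P_0g(\mathbf X_j)|\in L^2$. The covariance at lag $k\ge0$ equals $\sum_j\mathbb E[P_0g(\mathbf X_j)\,P_0g(\mathbf X_{j+k})]$. So the series in (3) converges absolutely, and its sum is $\lim n^{-1}\operatorname{Var}S_n(g)$.

*Weak convergence.* Put $\mathbf U_t=\sum_{j\ge J}A_jZ_{t-j}$. The sequence $g(\mathbf X_t)-G_J(\mathbf U_t)$ has at most $J$ nonzero projections, so it has finite $\Theta$.

Take a nonnegative, uniformly Lipschitz partition of unity $(\chi_l)_{l\ge0}$. Let $\chi_0$ have compact support, and let $\chi_l$ be supported in $\{8\cdot2^l\le|y|\le32\cdot2^l\}$ for $l\ge1$. By (5), $G_J\chi_l$ is $C4^l$-Lipschitz. Hence $Y^l_t=(G_J\chi_l)(\mathbf U_t)$ has finite $\Theta$. By (D1) and Theorem 4.2 of Billingsley (1968), it suffices to show that
$$\sum_{l\ge1}\|Y^l\|_*<\infty. \tag{10}$$

Call a lag $i\ge J$ *large* if $\alpha_i|Z_{t-i}|>2^l$, and let $q_{l,i}$ be the probability of this event. Write $Y^l=Y^{l,\infty}+\sum_iY^{l,i}$. Here $Y^{l,i}_t$ is the restriction of $Y^l_t$ to the event that $i$ is the first large lag, and $Y_t^{l,\infty}$ is its restriction to the event that there is none.

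All these sequences satisfy the increment bound of Lemma 3 with $\beta_j=C4^l\alpha_j$, because the indicators can change only if $\alpha_j(|z|+|z'|)>1$. We have $\sqrt{q_{l,i}}\le C\alpha_i2^{-l}$ and $\sum_l4^lq_{l,i}\le C\alpha_i^2$. Lemma 3 gives
$$\sum_{l,i}\|Y^{l,i}\|_*\le C\sum_{l,i}\big(\sqrt{q_{l,i}}+4^lq_{l,i}\big)<\infty .$$

Finally, resample $Z_{t-j}$ in $Y_t^{l,\infty}$. Both values are zero unless
$$\sum_{i\ne j}\min\big(1,2^{-l}\alpha_i|Z_{t-i}|\big)\ge7 .$$
This event is independent of $Z_{t-j}$ and its copy. The summands are independent, lie in $[0,1]$ and have total mean $\mu\le C2^{-l}$. By Chernoff's bound the event has probability at most $(e\mu/7)^7\le C2^{-7l}$. Therefore $\Theta(Y^{l,\infty})\le C4^l2^{-7l/2}$, and (10) follows. ∎

We return to windows of a scalar process under Assumption 1. The spaces $\operatorname{span}\{v_j:j\ge J\}$ decrease in $J$. They therefore equal a fixed space $\mathcal H$ for all $J\ge J_0$. In particular, there are infinitely many disjoint groups of lags whose vectors $v_j$ form a basis of $\mathcal H$.

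**Lemma 4.** *If $\mathcal H=\mathbb R^r$ and $g$ is admissible, then (5) holds for some $J$.*

*Proof.* Fix an integer $N$ with $2(N/p-1)>r$, and take $N+1$ such groups. Let $\mu_0,\dots,\mu_N$ be the laws of the sums $\sum v_jZ_{-j}$ over the groups. A linear change of variables shows that $\hat\mu_b\in L^p(\mathbb R^r)$.

Choose $0\le\psi\in C_c^\infty$ with $\sum_{k\in\mathbb Z^r}\psi(\cdot-k)=1$. Let $\mu_{b,k}=\psi(\cdot-k)\mu_b$, with mass $m_{b,k}$. Young's inequality gives $\|\hat\mu_{b,k}\|_p\le C$, and clearly $\|\hat\mu_{b,k}\|_\infty\le m_{b,k}$. Hence $\|\hat\mu_{b,k}\|_N\le Cm_{b,k}^{1-p/N}$. Moreover,
$$\sum_k\langle k\rangle^2m_{b,k}<\infty,\qquad\sum_km_{b,k}^{1-p/N}<\infty. \tag{11}$$
The first sum is finite because the variance is. The second is finite by Hölder's inequality and the choice of $N$.

Given $k_0,\dots,k_N$, the measure $\nu=\mu_{0,k_0}*\dots*\mu_{N,k_N}$ is supported within a fixed distance of $\bar k=\sum k_b$. If $b^*$ maximizes $|k_b|$, Hölder's inequality gives
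$$\|\hat\nu\|_1\le C\,m_{b^*,k_{b^*}}\prod_{b\ne b^*}m_{b,k_b}^{1-p/N}.$$
Let $w\in C_c^\infty$ equal one on a sufficiently large ball. For $|h|\le1$, Parseval's identity gives
$$\int g(y+h+u)\,\nu(du)=(2\pi)^{-r}\int V_wg(y+\bar k,\omega)\,e^{i\omega\cdot(h-\bar k)}\,\hat\nu(\omega)\,d\omega .$$
By (1), this differs from its value at $h=0$ by at most $C|h|\langle y\rangle^2\langle k_{b^*}\rangle^2\|\hat\nu\|_1$. By (11) these bounds are summable over $k_0,\dots,k_N$.

Take $J$ larger than all lags used, and average over the remaining lags below $J$. This gives (5) for $|h|\le1$. For $|h|>1$ it follows from boundedness. ∎

**Lemma 5.** *Suppose that $\{0\}\ne\mathcal H\ne\mathbb R^r$, or that $(a_j)$ is regularly varying with negative index. In the latter case $\mathcal H=\mathbb R^r$. In both cases, for every bounded Borel $g$ and all large $j$,*
$$G_j=\tilde G_j+O(j^{-4})\quad\text{uniformly on }\mathcal H,$$
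*where the functions $\tilde G_j$ on $\mathcal H$ have derivatives up to order two that are bounded uniformly in $j$.*

*Proof.* Assumption 1 and uniform continuity imply $\phi(t)\to0$ as $|t|\to\infty$. Hence also $\sup_{|t|\ge1}|\phi(t)|<1$. Put $\Phi_j(\omega)=\prod_{J_0\le i<j}\phi(\omega\cdot v_i)$. We first show that, for every $K$,
$$|\Phi_j(\omega)|\le C_K\min(\langle\omega\rangle,j)^{-K},\qquad\omega\in\mathcal H. \tag{12}$$

*The case $\{0\}\ne\mathcal H\ne\mathbb R^r$.* A nonzero vector orthogonal to $\mathcal H$ yields a linear recurrence that $(a_j)$ eventually satisfies. After discarding vanishing end coefficients, the recurrence has positive order and an invertible companion matrix. Enlarging $J_0$, we may assume that the sequence $\omega\cdot v_i$ satisfies it for $i\ge J_0$.

The initial state of this sequence is an injective linear function of $\omega\in\mathcal H$. So its state at time $i$ has norm at least $ce^{-Ci}|\omega|$. For large $|\omega|$, at least $c\min(\log|\omega|,j)-C$ factors of $\Phi_j$ therefore have $|\omega\cdot v_i|\ge|\omega|^{1/2}$. Since $\phi$ vanishes at infinity, (12) follows.

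*The case of regular variation with index $-\beta<0$.* We claim that, for each $\varepsilon\in(0,1)$ and all large $N$,
$$\max_{N<i<(1+\varepsilon)N}|\omega\cdot v_i|\ge N^{-r}|a_N||\omega|\qquad\text{for all }\omega\in\mathbb R^r. \tag{13}$$
Suppose that unit vectors $\omega_N$ violate this along a subsequence. With $\Delta$ the backward difference, write $\omega_N\cdot v_i=\sum_{k<r}c_{N,k}\Delta^ka_i$. Then $\lambda_N:=\max_k|c_{N,k}|N^{-k}\ge cN^{1-r}$. Along a further subsequence, $c_{N,k}N^{-k}/\lambda_N\to c_k$, and the $c_k$ are not all zero.

For $\psi\in C_c^\infty(1,1+\varepsilon)$, summation by parts and the uniform convergence theorem for regular variation give
$$\frac1{N\lambda_Na_N}\sum_i\psi(i/N)\,\omega_N\cdot v_i\longrightarrow\int\psi(x)\sum_{k<r}c_k\frac{d^k}{dx^k}x^{-\beta}\,dx .$$
The left side is $O(1/N)$. This contradicts the linear independence of the derivatives of $x^{-\beta}$, and proves (13). In particular $\mathcal H=\mathbb R^r$.

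Put $b=r+\beta+1$. For $N_\varepsilon\le N\le\min(|\omega|^{1/b},j/2)$, the interval in (13) contains an index with $|\omega\cdot v_i|\ge1$. There are at least
$$\frac{\log\min(|\omega|,j)}{b\log(1+2\varepsilon)}-C_\varepsilon$$
disjoint intervals of this kind. Taking $\varepsilon$ small gives (12).

*Smoothing.* By Hölder's inequality over $p$ disjoint bases, $\|\Phi_j\|_{L^1(\mathcal H)}\le C$ for large $j$. Let $f_j$ be the density on $\mathcal H$ with transform $\Phi_j$. Then $G_j(y)=\int_{\mathcal H}G_{J_0}(y+u)f_j(u)\,du$.

Let $f_{j,l}$ have transform $\Phi_j(\omega)\chi(2^{-l}\omega)$, where $\chi\in C_c^\infty$ is real, even and equal to one on the unit ball. For $2^l\le j$, (12) and the $L^1$ bound give $\|f_j-f_{j,l}\|_2\le C_K2^{-lK}$ for every $K$. Also $\int|u|^2|f_j-f_{j,l}|\le C$. Splitting the integral at $|u|=4^l$ yields
$$\|f_j-f_{j,l}\|_1\le C2^{lr}\|f_j-f_{j,l}\|_2+C2^{-4l}\le C2^{-4l}.$$
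By Bernstein's inequality, the derivatives of $f_{j,l}-f_{j,l-1}$ up to order two have $L^1$ norm at most $C2^{-2l}$. Those of $f_{j,0}$ have bounded $L^1$ norm. Define $\tilde G_j$ by replacing $f_j$ with $f_{j,L}$, where $L=\lfloor\log_2j\rfloor$. It has the stated properties. ∎

*Proof of Theorem 1, (a)$\Rightarrow$(b) and (3), and of Proposition 2.* A coboundary does not affect (b), so in Theorem 1 we may assume that $g$ is admissible. If $\mathcal H=\mathbb R^r$, apply Lemma 4 and Proposition 1. If $\mathcal H=\{0\}$, only finitely many projections are nonzero, and (D1) applies.

In the remaining case, and in the setting of Proposition 2, Lemma 5 and (8) give $\|P_0g(\mathbf X_j)\|_2\le C(|v_j|+j^{-4})$ for large $j$. Again (D1) applies. ∎

## B Proofs for long-range dependence

*Proof of Theorem 2.* Put $G(y)=\mathbb Eg(y+\mathbf X_0)$, so that $G(y)=\mathbb EG_j(y+\sum_{i\ge j}v_iZ_{-i})$. By Lemma 5, $\tilde G_j\to G$ uniformly. The second derivatives are uniformly bounded, so the gradients converge uniformly as well. Thus $G$ has a bounded Lipschitz gradient, and $c_g$ exists.

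A Taylor expansion in (8), together with $\mathbb EZ_0=0$, gives
$$P_0g(\mathbf X_j)=\nabla\tilde G_j(\mathbf R_j)\cdot v_jZ_0+O\Big(\min\big(|v_jZ_0|,|v_jZ_0|^2\big)+|v_j|^2+j^{-4}\Big).$$
By dominated convergence the remainder is $o(j^{d-1})$ in $L^2$. Furthermore $j^{1-d}v_j\to(1,\dots,1)^\top$ and $\nabla\tilde G_j(\mathbf R_j)\to\nabla G(0)$ in $L^2$, and $\mathbf R_j$ is independent of $Z_0$. Hence
$$\delta_j:=\|P_0(g(\mathbf X_j)-c_gX_j)\|_2=o(j^{d-1}).$$

Let $D_n=S_n(g)-c_g\sum_{t=1}^nX_t$, and put $\delta_j=0$ for $j<0$. Orthogonality of the projections gives
$$\|D_n\|_2^2\le\sum_{s\le n}\Big(\sum_{t=1}^n\delta_{t-s}\Big)^2=o(n^{1+2d}).$$
Since $d>0$, dyadic chaining yields
$$\Big\|\max_{k\le2^m}|D_k|\Big\|_2\le\sum_{l=0}^m2^{(m-l)/2}\|D_{2^l}\|_2=o\big(2^{m(1/2+d)}\big).$$
This is (6), and (7) follows from (D3). ∎

## C Proof of the converse

We show that (4) holds on a dense $G_\delta$ set unless (a) holds. A category argument first reduces the problem to a local bound on the asymptotic variance. We then test this bound with suitable coefficients and densities, and extract (1) from it.

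### C.1 A local bound on the variance

For $K\in\mathbb N$, let $\mathcal O_K$ be the set of $(a,f)\in\mathcal P$ such that
$$\mathbb P\big(|S_n(g)|>K\sqrt n\big)>1-1/K\qquad\text{for some }n\ge K.$$

These sets are open. The vector $(X_{2-r},\dots,X_n)$ is a unit triangular transform of $(Z_{2-r},\dots,Z_n)$ plus an independent remainder. The density of the first term depends continuously on $(a,f)$ in $L^1$. The law of the remainder is weakly continuous, as one sees by truncating the series. The law of the sum is therefore continuous in total variation, and the displayed probability is lower semicontinuous.

If every $\mathcal O_K$ is dense, Baire's theorem gives (4) on the dense set $\bigcap_K\mathcal O_K$. Suppose instead that some $\mathcal O_K$ misses a ball. We must deduce (a).

For finitely supported $a$, (D1) gives $n^{-1/2}S_n(g)\to\mathcal N(0,\sigma(a,f)^2)$ in distribution. So $\sigma(a,f)$ is bounded over the pairs in the ball with $a$ finitely supported. Let $\varphi$ be the standard normal density. The ball contains a pair $(a^0,f^0)$ with $a^0$ finitely supported and $f^0\ge2c_0\varphi$ for some $c_0>0$. Hence there is $\delta>0$ such that
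$$\sigma(a,f)\le C\quad\text{if }a\text{ is finitely supported},\ \|a-a^0\|_1\le2\delta,\ \|f-f^0\|\le\delta. \tag{14}$$

Fix an even Schwartz density $\gamma$ with $\hat\gamma$ supported in $[-1,1]$. Replacing $g$ by $g^\sharp$ does not change $\sigma(a,f)$. By Lemma 1 and a rescaling, we may thus assume that $|g|\le1$ and
$$\int g(x)\gamma(x_1)\,dx_1=0. \tag{15}$$
We have to prove that $g$ is admissible.

### C.2 A long block of small coefficients

Fix a real radial $\kappa\in C_c^\infty$, supported in the unit ball, with $\int\kappa=0$ and $\hat\kappa=1$ on the unit sphere. A multiple of the Laplacian of a nonnegative radial bump will do. Put
$$g_\lambda(y)=\lambda\int g(y+h/\lambda)\,\kappa(h)\,dh .$$

**Lemma 6.** *Fix $J$. Let $(a,f)\in\mathcal P$, with $a$ supported in $\{0,\dots,J\}$, $\|a-a^0\|_1\le\delta$, $\|f-f^0\|\le\delta$ and $f\ge c_0\varphi$. Then $|\mathbb Eg_\lambda(\mathbf X_0)|\le C$ for all $\lambda\ge1$, with $C$ independent of $a$, $f$ and $\lambda$.*

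*Proof.* We may assume that $\lambda$ is large. Put $m=J+r$ and $N=\lfloor\delta^2\lambda^2\rfloor$. Extend $a$ to $a'$ by setting $a'_{m+kr}=1/(\lambda\sqrt N)$ for $0\le k<N$. Then (14) applies to $(a',f)$. Put
$$T_t=N^{-1/2}\sum_{k=0}^{N-1}Z_{t-kr},\qquad\mathbf T_t=(T_{t-r+1},\dots,T_t)^\top .$$
The window of the new process is $\mathbf X_0'=\mathbf X_0+\mathbf T_{-m}/\lambda$. The two summands are independent, and $\mathbf T_{-m}$ is built from the $Z_s$ with $s\in I=(-m-Nr,-m]$.

Let $\psi$ be bounded, Lipschitz and symmetric in its $r$ arguments. The variables $D_t=P_t\psi(\mathbf T_t)$ are stationary martingale differences, and $\|D_t\|_2\le C\operatorname{Lip}(\psi)/\sqrt N$. Apply the Cauchy–Schwarz inequality to the covariance of $\sum_{t=1}^ng(\mathbf X'_t)$ and $\sum_{t=1}^nD_t$, and let $n\to\infty$. This gives
$$\Big|\sum_t\mathbb E[g(\mathbf X_0')D_t]\Big|\le\sigma(a',f)\,\|D_0\|_2 .$$
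Since $D_t$ integrates to zero in $Z_t$, only the indices $t\in I$ and $-m<t\le0$ contribute. The latter contribute at most $m\|D_0\|_2$.

For $t\in I$ let $\mathcal G_t=\sigma(Z_s:s\in I,\ s\le t)$. In the $t$-th term we may replace $D_t$ by
$$\mathbb E[\psi(\mathbf T_t)\mid\mathcal G_t]-\mathbb E[\psi(\mathbf T_t)\mid\mathcal G_{t-1}].$$
Both $\mathbf T_t$ and $\mathbf T_{-m}$ involve all the variables that generate $\mathcal G_t$. Each consists of one sum of $N$ innovations from every residue class modulo $r$. By symmetry of $\psi$, we may replace $\mathbf T_t$ by $\mathbf T_{-m}$ in the last display. The sum over $t\in I$ then telescopes, and
$$\big|\operatorname{Cov}\big(g(\mathbf X_0'),\psi(\mathbf T_{-m})\big)\big|\le C\operatorname{Lip}(\psi)/\sqrt N. \tag{16}$$

It remains to choose $\psi$. Write $f$ as a mixture in which $\varphi$ has weight $c_0$. Then $T_0$ has the law of $\sqrt{N'/N}\,Z^*+T'$. Here $N'$ is binomial with parameters $N$ and $c_0$, the variable $Z^*$ is standard normal and independent of $(N',T')$, and $\|T'\|_2\le C$.

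Let $\tilde f$ be the part of the density of $T_0$ that comes from the event $N'\ge c_0N/2$. It has mass $1-O(1/N)$. Uniformly in $f$ and in large $N$, it is bounded, Lipschitz, and bounded away from zero on $[-1,1]$. Hence $\psi(h)=\kappa(h)/\prod_s\tilde f(h_s)$ is symmetric, with uniformly bounded supremum and Lipschitz constant. The coordinates of $\mathbf T_{-m}$ are i.i.d., so
$$\mathbb E[g(\mathbf X_0')\psi(\mathbf T_{-m})]=\lambda^{-1}\mathbb Eg_\lambda(\mathbf X_0)+O(1/N),\qquad\mathbb E\psi(\mathbf T_{-m})=O(1/N).$$
Now (16) proves the lemma. ∎

If $\Psi=\hat\mu$ for a finite complex measure $\mu$ on $\mathbb R^r$, write $\mathcal L_\lambda(\Psi)=\int g_\lambda\,d\mu$.

**Lemma 7.** *For $a$ and $\lambda$ as in Lemma 6, $m=J+r$, and every $u\in\mathcal B$,*
$$\Big|\mathcal L_\lambda\Big(\eta\mapsto\prod_{j<m}\hat u(\eta\cdot v_j)\Big)\Big|\le C\|u\|^m ,$$
*with $C$ independent of $a$, $\lambda$ and $u$.*

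*Proof.* The expression inside the absolute value is the homogeneous polynomial
$$\Lambda(u)=\int g_\lambda\Big(\sum_{j<m}v_jz_j\Big)\prod_{j<m}u(z_j)\,dz .$$
Its symmetric $m$-linear form is
$$\frac1{m!}\sum_{E\subset\{1,\dots,m\}}(-1)^{m-|E|}\Lambda\Big(f^0+\sum_{i\in E}u_i\Big).$$
Suppose that the $u_i\in\mathcal B$ are nonnegative and of sufficiently small norm. Then each argument is a multiple, by a factor in $[1,2]$, of a density covered by Lemma 6. So the form is uniformly bounded on such elements.

A real $u\in\mathcal B$ is the difference of the nonnegative elements $u+e$ and $e$ of $\mathcal B$, where $e(z)=|u(z)|+|u(-z)|$. Multilinearity extends the bound to all real, and then to all complex, $u$. ∎

### C.3 Isolating one frequency

Identify $\mathbb R^r$ with the sequences on $\mathbb Z$ supported in $\{1,\dots,r\}$. Write $\eta^{[j]}_s=\eta_{s-j}$ for the shifts of a sequence. Let $\mathcal W=\{2-r,\dots,2r-1\}$, and let $Y=(Y_s)_{s\in\mathcal W}$ have i.i.d. coordinates with density $\gamma$. For $x,\omega\in\mathbb R^r$ and $|k|<r$ put
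$$Q_kg(x,\omega)=\mathbb E\Big[g\big((x+Y)_{k+1},\dots,(x+Y)_{k+r}\big)\,e^{-i\omega\cdot(x+Y)}\Big],\qquad Qg=\sum_{|k|<r}Q_kg .$$
Then $Qg_\lambda(x,\omega)=\mathcal L_\lambda(\Psi_{x,\omega})$, where
$$\Psi_{x,\omega}(\eta)=\sum_{|k|<r}\mathbb E\,e^{i(\eta^{[k]}-\omega)\cdot(x+Y)} .$$
The $k$-th term of this sum vanishes unless $\|\eta^{[k]}-\omega\|_\infty\le1$.

**Lemma 8.** *There is a constant $C_0$ such that $|Qg_\lambda(x,\omega)|\le C\langle x\rangle^2$ whenever $\lambda=|\omega|\ge C_0\langle x\rangle$.*

*Proof.* We build $\Psi_{x,\omega}$ from the products controlled by Lemma 7. For a finitely supported sequence $b$, call the numbers $\eta^{[j]}\cdot b$, $j\in\mathbb Z$, its *responses* to $\eta$. The nonzero numbers $\eta\cdot v_j$ are exactly the nonzero responses of $a$. If $a$ consists of strings separated by $r$ zeros, these are the nonzero responses of the strings, counted with multiplicity.

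*Step 1: the coefficients.* By compactness there is $\varepsilon\in(0,1/2)$ such that $\theta^{[j]}\cdot\theta\le1-2\varepsilon$ for all unit vectors $\theta\in\mathbb R^r$ and all $j\ne0$. Take $\theta=\omega/\lambda$. Let $e_s$ be the standard basis vectors, and let $\theta_1,\dots,\theta_L$ enumerate $\theta$ and the vectors $\theta\pm\varepsilon e_s$, $s\in\mathcal W$. By the choice of $\varepsilon$,
$$\max_j\,\omega^{[j]}\cdot\theta_l=\omega\cdot\theta_l. \tag{17}$$

Define *markers* in $\mathbb R^{\mathcal W}$ by
$$w_*=\frac{x+\zeta_*}{\langle x\rangle},\qquad w_s=e_s+\zeta_s\quad(s\in\mathcal W).$$
The vectors $\zeta_b$, $b\in\mathcal W\cup\{*\}$, lie in the ball of radius $1/(2|\mathcal W|)$ and are chosen in Step 3. The $w_s$, $s\in\mathcal W$, form a basis whose matrix has uniformly bounded inverse.

Let $a$ consist of the following strings, separated by $r$ zeros:

- the string $a^0$, placed first;
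- one copy of each $\rho w_b$;
- $M^l$ copies of $\rho\theta_l$, for $l=1,\dots,L$.

The integer $M$ exceeds the largest possible number of nonzero responses of $a^0$ and the markers together, and also that of any single $\theta_l$. The number $\rho>0$ is so small that $\|a-a^0\|_1\le\delta$. The constants $M$ and $\rho$, and the total length $J$, do not depend on $x$, $\omega$ or the $\zeta_b$.

Put $R=\|a^0\|_1+\delta$. Let $\Omega$ be the set of responses of $a$ to $\omega$; it contains zero. Call the connected components of $\Omega+[-2R,2R]$ *clusters*. Their number and lengths are bounded by a constant $C_1$. Say that $\eta\in\mathbb R^r$ *matches* if both of the following hold:

- all responses of $a$ to $\eta$ lie in clusters;
- every cluster not containing zero holds as many responses to $\eta$ as to $\omega$.

*Step 2: a matching vector is close to a shift of $\omega$.* The number of responses in a cluster not containing zero is $n_0+\sum_lM^ln_l$. Here $n_l<M$ counts the responses of one copy of $\rho\theta_l$, and $n_0<M$ counts those of $a^0$ and the markers. If $\eta$ matches, uniqueness of base-$M$ digits shows that each $n_l$ is the same for $\eta$ and for $\omega$.

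Thus the responses of $\rho\theta_l$ to $\eta$ and to $\omega$ occupy the same clusters. By (17),
$$\Big|\max_j\eta^{[j]}\cdot\theta_l-\omega\cdot\theta_l\Big|\le C_1/\rho\qquad\text{for all }l.$$
Choose $k$ with $\eta^{[k]}\cdot\theta\ge\lambda-C_1/\rho$. For large $C_0$ the right side is positive, so $|k|<r$. Subtract this inequality from
$$\eta^{[k]}\cdot(\theta\pm\varepsilon e_s)\le\lambda\pm\varepsilon\omega_s+C_1/\rho .$$
Since $\eta^{[k]}$ and $\omega$ vanish outside $\mathcal W$, we obtain
$$\|\eta^{[k]}-\omega\|_\infty\le C_2:=1+2C_1/(\varepsilon\rho). \tag{18}$$
Distinct shifts of $\omega$ are at distance at least $c\lambda$. For large $C_0$, only one $k=k(\eta)$ satisfies (18).

*Step 3: separating the markers.* Call $\rho\,\omega\cdot w_b$ a *marked* response. We choose the $\zeta_b$ so that each marked response is further than $R(C_2+4)$ from every other response of $a$ to $\omega$, including the zero responses.

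To see that this is possible, draw the $\zeta_b$ independently and uniformly from their ball. The difference between the $b$-th marked response and another response is an affine function of $\zeta_b$. Its derivative in the direction $\theta$ is at least $2\varepsilon\rho\lambda/\langle x\rangle\ge2\varepsilon\rho C_0$. For another response of the same string, this uses $(\omega-\omega^{[j]})\cdot\theta\ge2\varepsilon\lambda$. Each of the boundedly many requirements therefore fails with probability $O(1/C_0)$. For large $C_0$ they can all be met.

Each marked response is now alone in its cluster, and that cluster does not contain zero. If $\eta$ matches, (18) forces the response $\rho\,\eta^{[k(\eta)]}\cdot w_b$ into the cluster of the $b$-th marked response.

*Step 4: the test functions.* For each cluster $I$, take a smooth function $\chi_I$ supported in $I$ and equal to one on $(\Omega\cap I)+[-R,R]$. These functions can be chosen with uniformly bounded derivatives.

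Given $y\in\mathbb R^{\mathcal W}$, write $y=\sum_bz_b\,\rho w_b$ with $z_*=\langle x\rangle/\rho$. The other coefficients then satisfy $|z_s|\le C\langle y-x\rangle$. Define $u_I$ by
$$\hat u_I(t)=\begin{cases}\chi_I(t)\,e^{iz_b(t-\rho\,\omega\cdot w_b)}&\text{if $I$ contains the $b$-th marked response,}\\ \chi_I(t)&\text{if $I$ is unmarked.}\end{cases}$$
Every $\hat u_I$ is constant near zero, so $u_I\in\mathcal B$. We have $\|u_I\|\le C$ for unmarked clusters. For marked clusters, $\|u_I\|\le C\langle z_b\rangle^2$, because the phase factor translates $u_I$ by $z_b$.

Let $m_I=\#\{j<m:\omega\cdot v_j\in I\}$, so that $m_I=1$ for marked clusters. Let $\Psi^y(\eta)$ be the coefficient of $\prod_It_I^{m_I}$ in the polynomial
$$\prod_{j<m}\sum_It_I\,\hat u_I(\eta\cdot v_j).$$
Apply Lemma 7 to $u=\sum_It_Iu_I$ with $|t_I|=1/\|u_I\|$. Cauchy's estimate for the coefficient gives
$$|\mathcal L_\lambda(\Psi^y)|\le C\prod_I\|u_I\|^{m_I}\le C\langle x\rangle^2\langle y-x\rangle^{2|\mathcal W|}. \tag{19}$$

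The clusters are disjoint, so $\Psi^y(\eta)=0$ unless $\eta$ matches. For matching $\eta$, Step 3 gives
$$\Psi^y(\eta)=\Psi^\circ(\eta)\,e^{i(\eta^{[k(\eta)]}-\omega)\cdot y},\qquad\Psi^\circ(\eta)=\prod_{j<m}\sum_I\chi_I(\eta\cdot v_j).$$
If $\|\eta^{[k]}-\omega\|_\infty\le1$ for some $k$, then corresponding responses to $\eta$ and $\omega$ differ by at most $R$. In that case $\eta$ matches and $\Psi^\circ(\eta)=1$. It follows that $\mathbb E\,\Psi^{x+Y}=\Psi_{x,\omega}$.

The measures with transforms $\Psi^y$ are bounded and continuous in $y$ in total variation. So the expectation commutes with $\mathcal L_\lambda$. Since $Y$ has all moments, (19) proves the lemma. ∎

### C.4 End of the proof of Theorem 1

Let $\lambda=|\omega|\ge C_0\langle x\rangle$. Both $Q_kg$ and $Q_kg_\lambda$ vanish at $(x,\omega)$ unless $|\omega_s|\le1$ for all $s\notin\{k+1,\dots,k+r\}$. If this condition holds, then $\omega'=(\omega_{k+1},\dots,\omega_{k+r})$ has norm $\lambda+O(1)$.

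For $|h|\le1$, translating the smooth density of $Y$ gives
$$Q_k\big[g(\cdot+h/\lambda)\big]=e^{i\omega'\cdot h/\lambda}\,Q_kg+O(1/\lambda).$$
Since $\hat\kappa$ is Lipschitz and equals one on the unit sphere,
$$Q_kg_\lambda=\lambda\hat\kappa(\omega'/\lambda)\,Q_kg+O(1)=\lambda\,Q_kg+O(1).$$
Lemma 8 now yields
$$|Qg(x,\omega)|\le C\langle x\rangle^2/\langle\omega\rangle. \tag{20}$$
For $|\omega|<C_0\langle x\rangle$ the same bound holds because $Qg$ is bounded.

By (15), $Q_kg=0$ for $k<0$. Let $\bar x$ and $\bar\omega$ be $x$ and $\omega$ with the first coordinate set to zero. Again by (15), $Q_0g(\bar x,\bar\omega)=0$. For $k\ge1$, the variable $Y_1$ enters $Q_kg$ only through the exponential. Therefore
$$Q_0g(x,\omega)=Qg(x,\omega)-\hat\gamma(\omega_1)\,e^{-i\omega_1x_1}\,Qg(\bar x,\bar\omega).$$
The last term vanishes unless $|\omega_1|\le1$, so $Q_0g$ also satisfies the bound in (20). Finally, $|Q_0g|=|V_wg|$ for $w=\gamma^{\otimes r}$. Hence $g$ is admissible. ∎

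## D Auxiliary results

The following published results are used above.

**(D1)** (Hannan, 1979; Dedecker, Merlevède and Volný, 2007.) Let $Y_t=H(Z_t,Z_{t-1},\dots)$ be square integrable, with i.i.d. $Z_t$ and $\Theta(Y)<\infty$. Then $\sigma^2=\sum_k\operatorname{Cov}(Y_0,Y_k)$ converges absolutely, and
$$n^{-1/2}\sum_{t=1}^{\lfloor n\tau\rfloor}(Y_t-\mathbb EY_t)\Rightarrow\sigma B(\tau).$$

**(D2)** (Gröchenig, 2001, Lemma 11.3.3.) For Schwartz functions $w_0\ne0$ and $w$, there is a Schwartz function $k$ on $\mathbb R^{2r}$ such that $|V_wg|\le|V_{w_0}g|*|k|$ for every bounded Borel function $g$. In particular, (1) does not depend on the window.

**(D3)** (Davydov, 1970; Konstantopoulos and Sakhanenko, 2004.) If the $Z_t$ are i.i.d. and centered with variance $\sigma_Z^2<\infty$, and $a_j\sim j^{d-1}$ with $d\in(0,1/2)$, then
$$n^{-1/2-d}\sum_{t=1}^{\lfloor n\tau\rfloor}X_t\Rightarrow\sigma_Z\sqrt{C_d}\,B_{d+1/2}(\tau).$$
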